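# Causal Identification in Dynamical Systems with Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural dynamical causal models (SDCMs) describe interacting processes by random differential equations and specify how they respond to interventions. We ask whether these responses are determined by the distribution of the unperturbed trajectories. The usual arguments compare predictions of the future from the past, and they break down for smooth noise, where an arbitrarily short past may determine the entire future. We answer the question for uniformly Lipschitz systems with feedback, memory and latent processes, without any assumption on the distribution of the noise. For an unconfounded intervention target we prove that (i) an interventional distribution is identifiable if and only if the intervened trajectories stay in the support of the observed ones; (ii) if that support is a product, all perfect interventions with values in it are identifiable, and in the absence of confounding so is the graph of direct effects; (iii) identifiable effects can be estimated consistently; and (iv) adding a suitable vanishing measurement noise yields a notion of local independence that respects the graph and detects causal effects. The results apply even if all trajectories are real analytic.

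## 1 Introduction

In discrete time, the order of events does much of the work of causal inference. Suppose that there are no instantaneous effects and that no hidden variable confounds a treatment with the rest of the system. One can then factorize the observational distribution into transition probabilities, replace those of the treatment, and obtain the distribution under an intervention. For diffusions and counting processes, drifts and intensities take the place of the transition probabilities.

Many systems are not of this kind. Think of masses coupled by springs and pushed by unobserved smooth random forces. If the forces are analytic, the motion of one mass during the first millisecond determines its motion forever. No other mass helps to predict it, and all transition probabilities are point masses. Nevertheless, clamping one mass changes the motion of the others.

Bongers, Blom and Mooij [3] introduced SDCMs to give such systems a causal semantics. They showed that this semantics is additional structure, since two SDCMs can have the same solutions and respond differently to an intervention. They left structure learning and local independence as open problems. Both lead to a more basic question: *when is the causal semantics of a dynamical system determined by its observational distribution?*

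We show that the Lipschitz condition, which is normally imposed to make solutions unique, can play the role that time order plays in discrete time. Under this condition and the absence of confounding, an effect fails to be identifiable only if the intervention drives the system away from the trajectories that occur without it.

**Related work.** The discrete-time theory goes back to Granger [9] and Robins [19]. Gill and Robins [7] treated continuous variables under continuity and support conditions. In [8] they posed the continuous-time problem for counting processes and proposed a support condition for it. Identification for such processes is developed in [20, 21]. For equations driven by Lévy processes, Hansen and Sokol [10] showed that the generator determines the interventional distributions. Ying [26] treats general paths, assuming convergence of time-discretized interventions and an absolute continuity condition. None of these results covers a perfect intervention in the example above. Conversely, our results do not cover jumps or state-dependent white noise.

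Markov properties on path space are known in terms of σ-separation for SDCMs [3] and semimartingale equations [2]. Boeken and Mooij [2] also obtain a do-calculus, and d-separation for additive Brownian noise. The graphical theory of local independence is developed in [5, 17]. The failure of Granger's criterion for deterministic dynamics is emphasized in [24].

**Contributions.** The main result is Theorem 4.4, a necessary and sufficient condition for identifiability. The noise may enter nonlinearly, and neither its dimension nor the equations need to be known. We assume no temporal Markov property, stationarity, densities or faithfulness.

The proof has three steps. First, exponentially growing Brownian noise has almost the same effect whether it is added to the measurements or to the dynamics. This gives a d-separation Markov property, which serves as a tool. Deriving conditional independence from a factorized Girsanov density is a known technique; see [13]. Second, we show that two models with the same observational distribution can exchange mechanisms. This argument is modeled on the cut-and-paste lemma of communication complexity [1]. Third, we pass from mechanisms that occur in the population to interventions that never occur. This step uses Gaussian chaining, together with the fact that a perturbation is integrated twice on its way around a feedback loop.

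Theorem 5.2 applies these tools to local independence. It also extends the conservation law for directed information [16, 25] to the present setting.

**Outline.** Section 2 introduces the models. Section 3 compares measurement noise with process noise. Section 4 contains the identification theorem and its consequences, and Section 5 treats local independence. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Paths and mechanisms

Time runs through $T=[0,1]$. A *path space* is a space $C(T,\mathbb R^m)$ with the uniform topology. For a path $x$, a Lipschitz path $h$ with $h(0)=0$, and $\lambda>0$, we write

$$|x|_t=\sup_{s\le t}|x(s)|,\qquad \|x\|_\lambda=\sup_t e^{-\lambda t}|x(t)|,\qquad [h]_\lambda=\operatorname*{ess\,sup}_t e^{-\lambda t}|h'(t)|.$$

Thus $|x|_1$ is the uniform norm. We write $\mathcal L(Z)$ for the law of $Z$ and $\operatorname{supp}Z$ for its topological support. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $\mathrm{MI}$, and $\|\mu-\nu\|_{\rm TV}$ is the total mass of $|\mu-\nu|$.

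**Definition 2.1 (Mechanism).** Let $L\ge1$. A map $\phi$ between path spaces is an *$L$-mechanism* if, for all $x,y$, the difference $h=\phi(x)-\phi(y)$ is Lipschitz and satisfies
$$h(0)=0,\qquad |h'(t)|\le L|x-y|_t\quad\text{for almost all }t.$$
The set $\mathfrak M_L$ of $L$-mechanisms between two given path spaces carries the topology of pointwise convergence.

We will often use the immediate bounds
$$[\phi(x)-\phi(y)]_\lambda\le L\|x-y\|_\lambda,\qquad \|h\|_\lambda\le [h]_\lambda/\lambda. \tag{1}$$
Mechanisms are nonanticipating, so they can be restricted to any interval $[0,s]$.

**Lemma 2.2.**

(a) *A mechanism from a path space to itself has a unique fixed point, which is a continuous function on $\mathfrak M_L$.*

(b) *If $\phi(x,u)$ is an $L$-mechanism with values in the space of $x$, then the solution of $x=\phi(x,u)$ is an $Le^L$-mechanism of $u$.*

(c) *The space $\mathfrak M_L$ is Polish. Evaluation is jointly continuous, and the evaluations generate the Borel σ-algebra. For every compact set $K$ of pairs of paths, $\{\phi\in\mathfrak M_L:\phi(x)=y\text{ for some }(x,y)\in K\}$ is compact.*

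### 2.2 Lipschitz SDCMs

We write the dynamics in integrated form, which allows for memory.

**Definition 2.3 (Lipschitz SDCM).** A *Lipschitz SDCM* consists of finite disjoint index sets $\mathcal I$ and $\mathcal J$, independent exogenous variables $(E_j)_{j\in\mathcal J}$ with values in Polish spaces, and equations
$$X_i=\Phi_i(X,E),\qquad i\in\mathcal I,$$
for continuous vector-valued processes $X_i$. Each $\Phi(x,\cdot)$ is measurable, and each $\Phi(\cdot,e)$ is an $L$-mechanism, with $L$ independent of $e$.

An *augmented graph* of the model is a directed graph on $\mathcal I\cup\mathcal J$, without self-loops or edges into $\mathcal J$, such that $\Phi_i$ depends only on the coordinates in $\{i\}\cup\mathrm{pa}(i)$. Cycles are allowed.

The solution $X$ is unique by Lemma 2.2. We call its law the *observational distribution*.

**Example 2.4 (Random differential equations).** Suppose that the equations of an SDCM in the sense of [3] take the explicit form
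$$X_i^{(n_i)}(t)=g_i\big(t,\overline X(t),E(t)\big),\qquad n_i\ge1,$$
where $\overline X_i=(X_i,\dots,X_i^{(n_i-1)})$, the process $E$ is continuous, and $g$ is continuous and uniformly Lipschitz in $\overline X$. Treat the cluster $\overline X_i$ as the $i$th process, include independent initial conditions among the exogenous variables, and integrate once. The result is a Lipschitz SDCM. Delays are also allowed, and any continuous noise, such as fractional Brownian motion, may be added to the integrated equations.

### 2.3 Feedback pairs and interventions

Let $X_I$ be the processes on which we intervene and $X_J$ the other observed processes, with path spaces $\mathcal C_I$ and $\mathcal C_J$.

**Definition 2.5 (Feedback pair, intervention).** A *feedback pair* consists of independent random $L$-mechanisms $\alpha:\mathcal C_J\to\mathcal C_I$ and $\beta:\mathcal C_I\to\mathcal C_J$, for some deterministic $L$. We write $x(\alpha,\beta)$ for the solution of
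$$X_I=\alpha(X_J),\qquad X_J=\beta(X_I),$$
and $P[\alpha,\beta]$ for its law. An *intervention* replaces $\alpha$ by a random mechanism $\tau$ that has a prescribed law on some $\mathfrak M_{L'}$ and is independent of $\beta$.

The stochastic perfect intervention $\mathrm{do}(I,K_I)$ of [3] is the constant mechanism $\tau\equiv K_I$. Other choices of $\tau$ describe feedback policies.

Feedback pairs express that the target is unconfounded. Suppose that the nodes of an augmented graph can be divided into two sides, containing $I$ and $J$ respectively, such that every edge between the sides starts in $I\cup J$. Solve each side by Lemma 2.2(b) and discard its unobserved coordinates. The resulting mechanisms form a feedback pair, because they depend on disjoint sets of exogenous variables. Within each side, latent processes and confounders are unrestricted.

Conversely, a feedback pair is a Lipschitz SDCM with constant $\sqrt2L$ and augmented graph $\alpha\to I\rightleftarrows J\leftarrow\beta$.

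**Lemma 2.6.** *The support of $P[\alpha,\beta]$ is $\{x(a,b):a\in\operatorname{supp}\alpha,\ b\in\operatorname{supp}\beta\}$.*

## 3 Measurement noise and process noise

This section provides the link between smooth systems and stochastic calculus. Let $W$ be a standard Brownian motion that is independent of the model. For $\varepsilon,\lambda>0$, put
$$\sigma_t=\varepsilon e^{\lambda t},\qquad N(t)=\int_0^t\sigma_s\,dW(s). \tag{2}$$
Integration by parts gives
$$|N(t)|\le2\sigma_t|W|_t. \tag{3}$$
In particular, $N\to0$ uniformly in the *vanishing regime*, where $\lambda\to\infty$ and $\varepsilon e^\lambda\to0$.

For a Lipschitz SDCM whose solution has total dimension $m$, we compare two laws of $(E,Y)$:
$$\mathbb P:\ \ Y=X+N,\qquad\qquad \mathbb Q:\ \ Y=\Phi(Y,E)+N.$$
Under $\mathbb P$ the noise only disturbs the measurements. Under $\mathbb Q$ it propagates through the system.

**Lemma 3.1.** *The laws $\mathbb P$ and $\mathbb Q$ are equivalent, and $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le mL^2/\lambda$ for every $\varepsilon>0$.*

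Intuitively, the present noise masks the effects of the much weaker past noise. Since the bound does not involve $\varepsilon$, we can make both the noise and the difference between the two laws disappear.

**Proposition 3.2 (Markov property).** *Let $Z_v=X_v$ for $v\in\mathcal I$ and $Z_v=E_v$ for $v\in\mathcal J$. If $A,B,C$ are disjoint sets of nodes and $C$ d-separates $A$ from $B$ in an augmented graph, then $Z_A$ and $Z_B$ are conditionally independent given $Z_C$. The same holds under $\mathbb Q$, with $Y$ in place of $X$, on every interval $[0,t]$.*

## 4 Identification

We characterize the identifiable interventions in Section 4.1. Section 4.2 gives an observable sufficient condition and applies it to the graph, and Section 4.3 concerns estimation.

### 4.1 Identifiability is equivalent to overlap

**Definition 4.1 (Identifiability, overlap).** Let $(\alpha,\beta)$ be a feedback pair and $\tau$ an intervention.

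We call $\tau$ *identifiable* if $P[\tau,\tilde\beta]=P[\tau,\beta]$ for every feedback pair $(\tilde\alpha,\tilde\beta)$, with any constant, such that $P[\tilde\alpha,\tilde\beta]=P[\alpha,\beta]$.

We say that $\tau$ has *overlap* if, for every $0<s<1$,
$$x(\tau,\beta)|_{[0,s]}\in\operatorname{supp}\big(x(\alpha,\beta)|_{[0,s]}\big)\quad\text{almost surely.}$$

Overlap is a topological condition. The interventional and observational distributions may be mutually singular, as they typically are for a perfect intervention.

The first lemma identifies the interventions that already occur in the population.

**Lemma 4.2 (Exchange).** *If two feedback pairs satisfy $P[\alpha,\beta]=P[\tilde\alpha,\tilde\beta]$, then $P[a,\beta]=P[a,\tilde\beta]$ for every $a\in\operatorname{supp}\alpha$.*

In the presence of feedback this does not yet cover perfect interventions, because every $a\in\operatorname{supp}\alpha$ may react to $X_J$. The second lemma closes the gap. It allows a different mechanism $a$ for each trajectory.

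**Lemma 4.3 (Transfer).** *Let $\beta,\tilde\beta$ be random $L$-mechanisms, and let*
$$\Sigma=\{a\in\mathfrak M_L:P[a,\beta]=P[a,\tilde\beta]\}.$$
*Let $\tau\in\mathfrak M_L$. Suppose that for $P[\tau,\beta]$-almost every $x$ there is an $a\in\Sigma$ with $a(x_J)=\tau(x_J)$. Then $\tau\in\Sigma$.*

Together they yield the main result.

**Theorem 4.4 (Identification).** *An intervention on a feedback pair is identifiable if and only if it has overlap.*

The Lipschitz condition cannot be weakened to a Hölder condition of any exponent below one.

**Example 4.5 (Hölder coupling).** Let $U$ be uniform on $\{0,1\}$, let $k\ge2$, and consider
$$X_1'=kUt^{k-1},\qquad X_2'=k|X_1|^{1-1/k},\qquad X(0)=0.$$
This acyclic system has the unique solution $X_1=X_2=Ut^k$. Interchanging the indices gives a second system with the same observational distribution. Forcing $X_1=t^k$ gives $X_2=t^k$ in the first system, so overlap holds. In the second system it gives $X_2=Ut^k$.

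### 4.2 Perfect interventions and the graph

The following condition involves only the observational distribution. It holds in particular if that distribution has full support.

**Corollary 4.6 (Product support).** *If the support of $P[\alpha,\beta]$ is a product $S_I\times S_J$, then every intervention $\mathrm{do}(I,K_I)$ with $K_I\in S_I$ almost surely is identifiable.*

Consider a Lipschitz SDCM whose observational distribution has support $\prod_iS_i$. In analogy with [3, Section 4.7], we say that $j$ has a *direct effect* on $i\ne j$ if the law of $X_i$ under $\mathrm{do}(\mathcal I\setminus\{i\},k)$ depends on $k_j$, for $k\in\prod_{l\ne i}S_l$.

**Corollary 4.7 (Identification without a known graph).** *Consider two Lipschitz SDCMs in which every exogenous variable has at most one child. Suppose that they have the same observational distribution, with support $\prod_iS_i$. Then they have the same distribution under every intervention $\mathrm{do}(I,K_I)$ with $K_I\in\prod_{i\in I}S_i$ almost surely. In particular, they have the same graph of direct effects.*

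**Example 4.8 (Oscillators with analytic forcing).** Let $d$ masses start at rest in fixed positions and obey
$$X_i''=g_i(t,X,X')+E_i(t),\qquad E_i(t)=\sum_{k\ge0}\xi_{ik}\frac{t^k}{k!},$$
where the $\xi_{ik}$ are independent standard normal variables. The unknown functions $g_i$ are real analytic and uniformly Lipschitz in the state.

All trajectories are analytic. Hence the past of $X_i$ at any positive time determines its future, and Granger's criterion finds no edges.

On the other hand, $E$ has full support by the Weierstrass theorem, and every $C^2$ trajectory with the given initial state results from some continuous forcing. By continuity of the solution map, the support of the clusters $(X_i,X_i')_i$ consists of all $C^1$ trajectories with that initial state, which is a product. Corollary 4.7 therefore applies. The observational distribution determines the graph of direct effects, as well as the result of moving any subset of the masses along prescribed $C^1$ trajectories from their initial states. One does not need to know that the noise is additive or Gaussian.

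### 4.3 Estimation

Identification is stable under weak perturbations of the observational distribution.

**Proposition 4.9 (Continuity).** *Let $\tau$ have overlap for $(\alpha,\beta)$, and let $(\alpha_n,\beta_n)$ be feedback pairs with a common constant $L$. If $P[\alpha_n,\beta_n]\to P[\alpha,\beta]$ weakly, then $P[\tau,\beta_n]\to P[\tau,\beta]$ weakly.*

This gives a consistent estimator whenever an upper bound $L$ for the true constant is known. Let $\widehat P_n$ be the empirical law of $n$ independent trajectories. Choose a feedback pair with constant $L$ whose observational distribution minimizes the Prokhorov distance to $\widehat P_n$ up to $1/n$. The true pair is a candidate, so the fitted distributions converge to $P[\alpha,\beta]$ almost surely, and Proposition 4.9 applies. Only weak convergence of $\widehat P_n$ is used. The trajectories may therefore be linearly interpolated from samples on grids whose mesh tends to zero.

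## 5 Local independence

Local independence asks whether the past of one process helps to predict the drift of another. For a continuously differentiable process the answer is always no, since its own past reveals its derivative. We recover a meaningful notion by asking the question for $Y=X+N$, with $N$ as in (2).

Throughout this section, $X$ is absolutely continuous with $\mathbb E\int_0^1|X'|^2dt<\infty$. For a set $C$ of nodes, let $\mathcal F_t^C$ be generated by $Y_i|_{[0,t]}$ for $i\in C\cap\mathcal I$ and by $E_j$ for $j\in C\cap\mathcal J$. Put $\mu_B^C(t)=\mathbb E[X_B'(t)\mid\mathcal F_t^C]$.

**Definition 5.1 (Regularized transfer entropy).** For disjoint sets $A,C$ and $B\subseteq C\cap\mathcal I$, let
$$\mathrm{TE}(A\to B\mid C)=\frac12\,\mathbb E\int_0^1\sigma_t^{-2}\,\big|\mu_B^{A\cup C}(t)-\mu_B^C(t)\big|^2\,dt.$$
We call $B$ *locally independent* of $A$ given $C$ if this quantity tends to zero in the vanishing regime.

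This is the continuous-time transfer entropy [22, 25] of the noisy measurements. For endogenous $A$ and $C$, it is determined by the observational distribution of $X_{A\cup C}$. Measurement noise is known to create spurious Granger causality [18], but for the noise (2) the spurious part is uniformly small.

**Theorem 5.2.**

(a) *In a Lipschitz SDCM, suppose that $\mathrm{pa}(B)\setminus C$ is disjoint from $A$ and d-separated from $A$ by $C$. Then $\mathrm{TE}(A\to B\mid C)\le mL^2/\lambda$ for all $\varepsilon>0$. In particular, $B$ is locally independent of $A$ given $C$.*

(b) *For a feedback pair, $\mathrm{TE}(I\to J\mid J)$ converges in the vanishing regime to $\mathrm{MI}(\alpha;X_J)\in[0,\infty]$. Moreover,*
$$\mathrm{MI}(X_I;X_J)=\mathrm{MI}(\alpha;X_J)+\mathrm{MI}(\beta;X_I).$$

(c) *Suppose in addition that the observational support is $S_I\times S_J$. Then $J$ is locally independent of $I$ given $J$ if and only if the law of $X_J$ under $\mathrm{do}(I,k)$ is the same for all $k\in S_I$.*

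Part (b) computes from observations how much information the unobserved mechanism of one side leaves in the trajectory of the other. Part (c) states that, after regularization, Granger causality between the two sides coincides with causality in terms of interventions.

## 6 Discussion

For uniformly Lipschitz systems with an unconfounded target, overlap is the only obstacle to identification. The system need not receive fresh randomness as time passes. In the example of ambiguous causal semantics in [3, Section 3.3], the alternative model assigns to each mass the equation for the other's acceleration, so its equations do not have the form of Example 2.4. Corollary 4.7 shows that, within the explicit form and under product support, no such ambiguity arises even if the noise is unobserved.

The assumptions have a definite scope. Independence of the two mechanisms includes independence of their initial conditions. Zeroth-order effects between the two sides are excluded, and some such restriction is necessary, since a correlated Gaussian pair admits structural equations in both directions. The competing model in the necessity part of Theorem 4.4 has memory, so smaller model classes may permit extrapolation beyond the support.

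Three questions remain open: which convergence rates are attainable in Section 4.3, whether efficient algorithms attain them, and whether Theorem 4.4 extends to loops with one instantaneous effect of known direction.

## Appendix A. Proofs

**Proof of Lemma 2.2.** (a) For $\lambda=2L$, (1) shows that $\phi$ is a contraction with ratio $1/2$. The fixed points of $\phi$ and $\psi$ satisfy $\|x_\phi-x_\psi\|_\lambda\le2\|\phi(x_\phi)-\psi(x_\phi)\|_\lambda$, which gives continuity.

(b) Let $h$ be the difference of the solutions for $u$ and $\tilde u$, and put $r(t)=|h|_t+|u-\tilde u|_t$. Then $h(0)=0$ and $|h'|\le Lr$, so $r(t)\le|u-\tilde u|_t+L\int_0^tr$. Gronwall's inequality gives $r(t)\le e^L|u-\tilde u|_t$.

(c) All $L$-mechanisms are $L$-Lipschitz in the uniform norm, and their defining inequality, written in integrated form, is preserved under limits. Evaluation on a countable dense set therefore identifies $\mathfrak M_L$ with a closed subset of a countable product of path spaces. This gives the assertions other than compactness.

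If $\phi(x)=y$ with $(x,y)\in K$, then for fixed $v$ the path $\phi(v)=y+(\phi(v)-\phi(x))$ lies in a compact set that does not depend on $\phi$, by the Arzelà–Ascoli theorem. So the set of these $\phi$ is relatively compact. It is closed because $K$ is compact and evaluation is jointly continuous. ∎

**Proof of Lemma 2.6.** The stated set is contained in the support, by independence and continuity of $x(\cdot,\cdot)$. It has probability one, so it remains to show that it is closed. Suppose $x(a_n,b_n)\to x$, with $a_n\in\operatorname{supp}\alpha$ and $b_n\in\operatorname{supp}\beta$. By Lemma 2.2(c), a subsequence of $(a_n,b_n)$ converges to some $(a,b)$ in the product of the supports. Then $x=x(a,b)$. ∎

**Proof of Lemma 3.1.** Condition on $E=e$ and write $\phi=\Phi(\cdot,e)$. For a fixed path $c$, put
$$Y=\phi(c)+N,\qquad u=\big(\phi(Y)-\phi(c)\big)'.$$
We use left derivatives coordinatewise, set to zero where they do not exist, so that $u$ is progressively measurable. By (3), $|u(t)|$ is bounded by a constant times $1+|W|_t$. This linear growth implies [11, Corollary 3.5.16] that
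$$\Lambda=\exp\Big(\int_0^1\sigma_t^{-1}u\cdot dW-\frac12\int_0^1\sigma_t^{-2}|u|^2dt\Big) \tag{4}$$
has mean one. By Girsanov's theorem, after reweighting by $\Lambda$ the process $Y-\phi(Y)=N-\int_0^\cdot u$ has the law of $N$. The equation $y=\phi(y)+N$ has a unique solution. Hence $\Lambda$ is the density of $\mathbb Q(\cdot\mid E=e)$ with respect to $\mathcal L(\phi(c)+N)$.

Now let $c$ be the fixed point of $\phi$. The reference law is then $\mathbb P(\cdot\mid E=e)$, which proves equivalence. Moreover $|u(t)|\le L|N|_t$, and Doob's inequality gives $\mathbb E|N|_t^2\le2m\sigma_t^2/\lambda$. The conditional relative entropy is therefore
$$-\mathbb E\log\Lambda=\frac12\,\mathbb E\int_0^1\sigma_t^{-2}|u|^2dt\le\frac{mL^2}{\lambda}.$$
Averaging over $e$ finishes the proof. ∎

**Proof of Proposition 3.2.** Write $Z^\sigma$ for the family $Z$ with $Y$ in place of $X$.

*Step 1: the statement under $\mathbb Q$.* The argument is the same for every time horizon. The ancestors of $A\cup B\cup C$ form a closed subsystem, so we may assume that there are no other nodes. Then $C$ separates $A$ from $B$ in the moral graph; this criterion also holds for cyclic graphs [14, 23]. Thus the nodes can be partitioned into $A'\supseteq A$, $B'\supseteq B$ and $C$, such that each family $\{i\}\cup\mathrm{pa}(i)$ lies in $A'\cup C$ or in $B'\cup C$.

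Let $\mathbb Q_0$ be the law of $(E,\Phi(0,E)+N)$. It comes from an acyclic model whose families are contained in the original ones. By the Markov property for acyclic models [14], $Z^\sigma_{A'}$ and $Z^\sigma_{B'}$ are independent given $Z^\sigma_C$ under $\mathbb Q_0$.

By (4) with $c=0$, the density $d\mathbb Q/d\mathbb Q_0$ is a product over $i\in\mathcal I$. The $i$th factor is built from $W_i$ and $u_i$, so it is a function of the family of $i$. The density therefore has the form $f_1(Z^\sigma_{A'\cup C})f_2(Z^\sigma_{B'\cup C})$. By Bayes' formula, such a density preserves the conditional independence.

*Step 2: changing the measure.* Let $\mathcal G=\sigma(Z_C^\sigma)$ and $|F|\le1$, and let $s$ be the sign of $\mathbb E_{\mathbb P}[F|\mathcal G]-\mathbb E_{\mathbb Q}[F|\mathcal G]$. Then
$$\mathbb E_{\mathbb P}\big|\mathbb E_{\mathbb P}[F|\mathcal G]-\mathbb E_{\mathbb Q}[F|\mathcal G]\big|=\int s\,\big(F-\mathbb E_{\mathbb Q}[F|\mathcal G]\big)\,d(\mathbb P-\mathbb Q)\le2\|\mathbb P-\mathbb Q\|_{\rm TV}.$$
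Let $f,g$ be continuous and bounded by one. Apply this bound to $f(Z_A^\sigma)$, to $g(Z_B^\sigma)$ and to their product. Step 1, Pinsker's inequality and Lemma 3.1 give
$$\mathbb E_{\mathbb P}\big|\operatorname{Cov}_{\mathbb P}\big(f(Z_A^\sigma),g(Z_B^\sigma)\mid Z_C^\sigma\big)\big|\le6\sqrt{2mL^2/\lambda}. \tag{5}$$

*Step 3: removing the noise.* Take $Y=X+N$ in the vanishing regime. We claim that for bounded continuous $F$,
$$\mathbb E[F(Z^\sigma)\mid Z_C^\sigma]\longrightarrow\mathbb E[F(Z)\mid Z_C]=:H(Z_C)\quad\text{in }L^2.$$
Indeed, $F(Z^\sigma)\to F(Z)$ in $L^2$. Since $N$ is independent of $Z$, we have $\mathbb E[F(Z)|Z_C^\sigma]=\mathbb E[H(Z_C)|Z_C^\sigma]$. For every bounded continuous $H_0$, the distance of this projection from $H(Z_C)$ is at most
$$\|H(Z_C)-H_0(Z_C^\sigma)\|_{L^2}\longrightarrow\|H(Z_C)-H_0(Z_C)\|_{L^2},$$
and the limit can be made arbitrarily small. This proves the claim. Passing to the limit in (5) gives $\operatorname{Cov}(f(Z_A),g(Z_B)\mid Z_C)=0$ for all $f,g$. ∎

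**Proof of Lemma 4.2.** Take $\alpha_0=\alpha$, $\alpha_1=\tilde\alpha$, $\beta_0=\beta$, $\beta_1=\tilde\beta$ and two fair coins $\theta,\theta'\in\{0,1\}$, all independent. Put
$$U=(\theta,\alpha_0,\alpha_1),\qquad V=(\theta',\beta_0,\beta_1),\qquad X=x(\alpha_\theta,\beta_{\theta'}).$$
This is a Lipschitz SDCM with augmented graph $U\to I\rightleftarrows J\leftarrow V$. By Proposition 3.2, $U$ and $V$ are independent given $X$.

Let $p=\Pr(\theta=0\mid X)$ and $q=\Pr(\theta'=0\mid X)$. The events $\{\theta=\theta'=0\}$ and $\{\theta=\theta'=1\}$ have the same probability, and by assumption $X$ has the same law given either one. Hence $pq=(1-p)(1-q)$, that is, $q=1-p$. It follows that
$$\tfrac14=\mathbb E[pq]=\mathbb E[p(1-p)],$$
which forces $p=q=\frac12$ almost surely.

Conditional independence now gives $\Pr(\theta'=0\mid X,U)=\frac12$, so $\theta'$ is independent of $(X,U)$. Conditioning on $\theta=0$ shows that $(\alpha,x(\alpha,\beta))$ and $(\alpha,x(\alpha,\tilde\beta))$ have the same law. Thus $P[a,\beta]=P[a,\tilde\beta]$ for $\mathcal L(\alpha)$-almost every $a$. Both sides are weakly continuous in $a$, so equality holds on the support. ∎

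**Proof of Lemma 4.3.** We use three classical facts. Let $(\xi_n)$ be a countable centered Gaussian family that contains $0$. Let $\mathcal N(\eta)$ be its covering number in $L^2$, and put $M=\sup_n|\xi_n|$ and $s^2=\sup_n\mathbb E\xi_n^2$. Dudley's bound and Gaussian concentration [4, Chapters 5 and 13] state that, if the integral is finite,
$$\mathbb EM\le C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta,\qquad \mathbb Ee^{2M}\le e^{2\mathbb EM+2s^2}. \tag{6}$$
Furthermore, for $\eta\le1$, any set of 2-Lipschitz paths starting at zero has a uniform $\eta$-net with at most $e^{C/\eta}$ elements [12]. Throughout, $C$ depends only on $L$ and the dimensions.

*Step 1: a partition.* Let $D$ be the set of $z\in\mathcal C_J$ for which some $a\in\Sigma$ satisfies $a(z)=\tau(z)$. By assumption, $x_J(\tau,\beta)\in D$ almost surely. Choose a dense sequence $(z_n)$ in $D$ and mechanisms $a_n\in\Sigma$ with $a_n(z_n)=\tau(z_n)$.

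Fix $\rho\ge1$, $\lambda\ge4L$ and $\varepsilon>0$, and omit the subscript $\lambda$ from the norms. Let $V_n$ be the set of $y$ for which $n$ is the first index with $\|y-z_n\|<\rho\varepsilon$. These Borel sets are disjoint. Let $N$ be the noise (2) in $\mathcal C_J$, and put $\gamma_z=\mathcal L(z+N)$.

We claim that for every deterministic $L$-mechanism $b$,
$$\sum_n\big|\gamma_{x_J(a_n,b)}-\gamma_{x_J(\tau,b)}\big|(V_n)\le\delta(\lambda,\rho), \tag{7}$$
where $\delta$ does not depend on $b$ or $\varepsilon$, and $\delta(\lambda,\rho)\to0$ as $\lambda\to\infty$. Steps 2 and 3 prove this claim.

*Step 2: deterministic estimates.* For $w\in\mathcal C_I$, let $\Psi(w)$ be the fixed point of the contraction $\zeta\mapsto b(\tau(\zeta)+w)$. By (1),
$$[\Psi(w)-\Psi(\tilde w)]\le L\|w-\tilde w\|+(L/\lambda)^2\,[\Psi(w)-\Psi(\tilde w)],$$
and therefore
$$[\Psi(w)-\Psi(\tilde w)]\le2L\|w-\tilde w\|. \tag{8}$$
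Put
$$z=x_J(\tau,b),\qquad \zeta_n=x_J(a_n,b),\qquad h_n=\zeta_n-z,\qquad w_n=a_n(\zeta_n)-\tau(\zeta_n).$$
Then $z=\Psi(0)$ and $\zeta_n=\Psi(w_n)$. Since $a_n(z_n)=\tau(z_n)$, we can write
$$w_n=\big(a_n(\zeta_n)-a_n(z_n)\big)-\big(\tau(\zeta_n)-\tau(z_n)\big).$$
So $w_n$ is Lipschitz, $w_n(0)=0$, and $[w_n]\le2L\|z-z_n\|+2L\|h_n\|$. By (1) and (8), $\|h_n\|\le2L[w_n]/\lambda^2$. As $\lambda\ge4L$, we obtain
$$[w_n]\le4L\|z-z_n\|. \tag{9}$$

*Step 3: chaining.* For a Lipschitz path $h$ with $h(0)=0$, let
$$\xi(h)=\int_0^1\sigma_t^{-1}h'\cdot dW,\qquad |h|_H^2=\mathbb E\,\xi(h)^2\le[h]^2/\varepsilon^2.$$
By the Cameron–Martin formula, the left side of (7) equals
$$\mathbb E\sum_n\mathbf 1\{z+N\in V_n\}\,\Big|\exp\big(\xi(h_n)-\tfrac12|h_n|_H^2\big)-1\Big|. \tag{10}$$
The index selected in (10) depends on the whole path of $W$, so we need a bound that is uniform in $n$.

For an integer $r\ge1$, let $A_r=\{n:\|z-z_n\|\le r\varepsilon\}$. For $n\in A_r$, put
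$$v_n(t)=\frac{e^{-\lambda t}w_n(t)}{4Lr\varepsilon}.$$
By (9), $v_n(0)=0$, $|v_n|\le1/\lambda$ and $|v_n'|\le2$. Adjoin to $A_r$ an index for which $h$, $w$ and $v$ vanish. By (8),
$$|h_n-h_k|_H\le8L^2r\,|v_n-v_k|_1,\qquad n,k\in A_r.$$
In particular, $|h_n|_H\le8L^2r/\lambda$. The set of the $v_n$ has covering number at most $e^{C/\eta}$, and covering number one for $\eta>1/\lambda$. So (6) gives
$$\mathbb E\sup_{n\in A_r}|\xi(h_n)|\le Cr\int_0^{1/\lambda}\eta^{-1/2}d\eta=\frac{2Cr}{\sqrt\lambda}.$$
By the second bound in (6), the variable $S_r=\sup_{n\in A_r}\big(|\xi(h_n)|+\frac12|h_n|_H^2\big)$ satisfies
$$\mathbb Ee^{2S_r}\le e^{Cr^2/\sqrt\lambda}.$$

Let $R=\lceil\rho+2|W|_1\rceil$. If $z+N\in V_n$, then $n\in A_R$ by (3). At most one indicator in (10) is nonzero, so (10) is at most $\mathbb E[e^{S_R}-1]$. The Cauchy–Schwarz inequality and $(e^x-1)^2\le e^{2x}-1$ for $x\ge0$ bound this by
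$$\delta(\lambda,\rho):=\sum_{r\ge1}\Pr(R=r)^{1/2}\big(e^{Cr^2/\sqrt\lambda}-1\big)^{1/2}.$$
The law of $R$ has Gaussian tails and depends only on $\rho$ and the dimension. Dominated convergence gives $\delta(\lambda,\rho)\to0$ as $\lambda\to\infty$. This proves (7).

*Step 4: conclusion.* Let $\nu=\mathcal L(x_J(\tau,\beta)+N)$ and $\nu_n=\mathcal L(x_J(a_n,\beta)+N)$, and define $\tilde\nu,\tilde\nu_n$ likewise from $\tilde\beta$. Averaging (7) over $b=\beta$ and over $b=\tilde\beta$ gives
$$\sum_n|\nu_n-\nu|(V_n)\le\delta,\qquad\sum_n|\tilde\nu_n-\tilde\nu|(V_n)\le\delta.$$
We have $\nu_n=\tilde\nu_n$ because $a_n\in\Sigma$. Hence $|\nu-\tilde\nu|(V)\le2\delta$ for $V=\bigcup_nV_n$.

Since $x_J(\tau,\beta)\in D$ almost surely and $(z_n)$ is dense in $D$, (3) gives $\nu(V^c)\le p_\rho:=\Pr(2|W|_1\ge\rho)$. Consequently $\tilde\nu(V^c)\le p_\rho+2\delta$, and
$$\|\nu-\tilde\nu\|_{\rm TV}\le4\delta(\lambda,\rho)+2p_\rho.$$
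Test this against a bounded continuous function. Let $\varepsilon\to0$, then $\lambda\to\infty$, and finally $\rho\to\infty$. It follows that $x_J(\tau,\beta)$ and $x_J(\tau,\tilde\beta)$ have the same law. In both models $x_I=\tau(x_J)$, so $\tau\in\Sigma$. ∎

**Proof of Theorem 4.4.** *Overlap implies identifiability.* Let $P[\tilde\alpha,\tilde\beta]=P[\alpha,\beta]$, and choose a common constant $L$ for all mechanisms involved.

Suppose first that $x(\tau,\beta)$ lies almost surely in the support of $P[\alpha,\beta]$. By Fubini's theorem we may condition on $\tau$ and assume that it is deterministic. By Lemma 2.6, for $P[\tau,\beta]$-almost every $x$ there is an $a\in\operatorname{supp}\alpha$ with $a(x_J)=x_I=\tau(x_J)$. Lemma 4.2 shows that $a\in\Sigma$. Lemma 4.3 then gives $P[\tau,\beta]=P[\tau,\tilde\beta]$.

In general, apply this argument to the restrictions to $[0,s]$, after rescaling time. The two interventional distributions then agree on $[0,s]$ for every $s<1$. By continuity of the paths, they agree on $[0,1]$.

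*Identifiability implies overlap.* Suppose that overlap fails at $s$. Let $\Delta(x)$ be the uniform distance from $x|_{[0,s]}$ to the support of $x(\alpha,\beta)|_{[0,s]}$. Fix a unit vector $v$, and for $c\ge0$ define
$$\beta_c(u)(t)=\beta(u)(t)+c\,(t-s)^+\,\Delta\big(u,\beta(u)\big)\,v.$$
This is a random mechanism with constant $L+c(1+L)$, independent of $\alpha$. Almost surely $\Delta(x(\alpha,\beta))=0$, and hence $x(\alpha,\beta_c)=x(\alpha,\beta)$. All the pairs $(\alpha,\beta_c)$ therefore have the same observational distribution.

The intervened solution $X^c=x(\tau,\beta_c)$ coincides with $X^0$ on $[0,s]$. Thus
$$c(1-s)\Delta(X^0)=\big|X_J^c(1)-\beta(X_I^c)(1)\big|\le(1+L)|X^c|_1+|\beta(0)|_1.$$
The event $\{\Delta(X^0)>0\}$ has positive probability, and on it $|X^c|_1\to\infty$ as $c\to\infty$. So the laws $P[\tau,\beta_c]$ are not all equal. ∎

**Proof of Corollary 4.6.** By Theorem 4.4, it suffices to show that $z=b(k)\in S_J$ for all $k\in S_I$ and $b\in\operatorname{supp}\beta$. Take any $z_0\in S_J$. The point $(k,z_0)$ lies in the observational support, so Lemma 2.6 provides an $a\in\operatorname{supp}\alpha$ with $a(z_0)=k$. The same lemma shows that $\zeta=x_J(a,b)\in S_J$. For $\lambda=2L$, (1) gives
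$$\|\zeta-z\|_\lambda=\|b(a(\zeta))-b(a(z_0))\|_\lambda\le\tfrac14\|\zeta-z_0\|_\lambda,$$
so $\|\zeta-z\|_\lambda\le\frac13\|z_0-z\|_\lambda$. Since $z_0$ was arbitrary, the distance from $z$ to the closed set $S_J$ is zero. ∎

**Proof of Corollary 4.7.** The cases $I=\emptyset$ and $I=\mathcal I$ are trivial. Otherwise put $J=\mathcal I\setminus I$. By Section 2.3, each model defines a feedback pair for this division, and Corollary 4.6 applies. Taking $I=\mathcal I\setminus\{i\}$ gives the statement about direct effects. ∎

**Proof of Proposition 4.9.** The laws $P[\alpha_n,\beta_n]$ are tight. The graph of each mechanism passes through the solution, so by Lemma 2.2(c) the laws of $\alpha_n$ and $\beta_n$ are tight as well. Every subsequence therefore has a further subsequence along which they converge to the laws of some $\tilde\alpha$ and $\tilde\beta$, which we take to be independent.

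Continuity of the solution map gives $P[\tilde\alpha,\tilde\beta]=P[\alpha,\beta]$, and also $P[\tau,\beta_n]\to P[\tau,\tilde\beta]$ along this subsequence. By Theorem 4.4, the limit is $P[\tau,\beta]$. ∎

**Proof of Theorem 5.2.** We use progressively measurable versions of conditional expectations. Identities between drifts are understood for almost all $t$.

(a) Under $\mathbb Q$, the drift of $Y_B$ is $\Phi_B(Y,E)'$. It is square integrable, because it is bounded by $|X'|+L|Y-X|_1$, and $|Y-X|_1\le e^L|N|_1$ by Gronwall's inequality. By the innovation theorem [15, Chapter 7], in the filtration $\mathcal F^{A\cup C}$ we have
$$dY_B=\mu_B^{A\cup C}dt+\sigma\,dW^{\mathbb P}=\kappa\,dt+\sigma\,dW^{\mathbb Q},\qquad \kappa(t)=\mathbb E_{\mathbb Q}\big[\Phi_B(Y,E)'(t)\mid\mathcal F_t^{A\cup C}\big],$$
where $W^{\mathbb P}$ and $W^{\mathbb Q}$ are Brownian motions under the respective laws. The variable $\Phi_B(Y,E)'(t)$ is $\mathcal F_t^{B\cup\mathrm{pa}(B)}$-measurable. By Proposition 3.2 for $\mathbb Q$ on $[0,t]$, the drift $\kappa(t)$ is therefore $\mathcal F_t^C$-measurable.

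Put $\vartheta=(\mu_B^{A\cup C}-\kappa)/\sigma$ and $\vartheta_n=\vartheta\mathbf 1\{|\vartheta|\le n\}$, and let
$$U_n=\int_0^1\vartheta_n\cdot dW^{\mathbb Q}-\frac12\int_0^1|\vartheta_n|^2dt.$$
Then $\mathbb E_{\mathbb Q}e^{U_n}=1$, so Jensen's inequality gives $\mathbb E_{\mathbb P}U_n\le\mathrm{KL}(\mathbb P\|\mathbb Q)$. Since $dW^{\mathbb Q}=dW^{\mathbb P}+\vartheta\,dt$, the left side equals $\frac12\mathbb E_{\mathbb P}\int|\vartheta_n|^2dt$. Letting $n\to\infty$ and using Lemma 3.1, we obtain
$$\frac12\,\mathbb E_{\mathbb P}\int_0^1\sigma_t^{-2}\big|\mu_B^{A\cup C}-\kappa\big|^2dt\le\frac{mL^2}{\lambda}.$$
The claim follows because $\mu_B^C(t)$ is the best $\mathcal F_t^C$-measurable approximation of $\mu_B^{A\cup C}(t)$.

(b) Orthogonality of successive projections gives two decompositions of $\mathrm{TE}(\alpha,I\to J\mid J)$:
$$\mathrm{TE}(I\to J\mid J)+\mathrm{TE}(\alpha\to J\mid I,J)=\mathrm{TE}(\alpha\to J\mid J)+\mathrm{TE}(I\to J\mid\alpha,J).$$
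The second term on the left is at most $2mL^2/\lambda$ by (a), since $\{I,J\}$ d-separates $\beta$ from $\alpha$.

The second term on the right obeys the same bound. To see this, apply (a) to the Lipschitz SDCM
$$X_I=\alpha(X_J),\qquad X_J=x_J(\alpha,\beta),$$
which has the same exogenous variables and the same solution. Its graph has the edges $\alpha\to I$, $J\to I$, $\alpha\to J$ and $\beta\to J$, so $\{\alpha,J\}$ d-separates $\beta$ from $I$. We conclude that
$$\big|\mathrm{TE}(I\to J\mid J)-\mathrm{TE}(\alpha\to J\mid J)\big|\le2mL^2/\lambda. \tag{11}$$

Next we use the entropy formula for a finite-energy signal in independent Brownian noise ([6]; [15, Chapter 7]), conditionally on the initial value and on a function $V$ of the exogenous variables:
$$\mathrm{KL}\big(\mathcal L(V,Y_B)\,\big\|\,\mathcal L(V,X_B(0)+N_B)\big)=\frac12\,\mathbb E\int_0^1\sigma_t^{-2}\,\big|\mathbb E\big[X_B'(t)\,\big|\,V,Y_B|_{[0,t]}\big]\big|^2dt.$$
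All these quantities are finite. The initial value $X_I(0)$ is a function of $\alpha$, and $X_J(0)$ is a function of $\beta$, so the reference laws below are products.

Take $B=J$, and subtract the formula without $V$ from the formula with $V=\alpha$. Then, without $V$, subtract the formulas for $B=I$ and $B=J$ from the one for $B=I\cup J$. This gives
$$\mathrm{MI}(\alpha;Y_J)=\mathrm{TE}(\alpha\to J\mid J),\qquad \mathrm{MI}(Y_I;Y_J)=\mathrm{TE}(I\to J\mid J)+\mathrm{TE}(J\to I\mid I).$$
In the vanishing regime the left sides converge to $\mathrm{MI}(\alpha;X_J)$ and $\mathrm{MI}(X_I;X_J)$, by the data processing inequality and weak lower semicontinuity of mutual information. Together with (11) and its mirror image, this proves (b).

(c) By (b), local independence means that $X_J$ is independent of $\alpha$. In that case the constant mechanism $\tilde\beta\equiv X_J$ forms a feedback pair with $\alpha$ that has the same solution. Corollary 4.6 gives $\mathcal L(\beta(k))=\mathcal L(X_J)$ for all $k\in S_I$.

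Conversely, suppose that $\mathcal L(\beta(k))=\nu$ for all $k\in S_I$. Let $\tilde\beta$ be a constant mechanism whose value has law $\nu$. The set $\Sigma$ of Lemma 4.3 then contains every constant mechanism with value in $S_I$. For $a\in\operatorname{supp}\alpha$, Lemma 2.6 gives $x_I(a,\beta)\in S_I$ almost surely, so Lemma 4.3 with $\tau=a$ shows that $a\in\Sigma$. Thus $\mathcal L(x_J(a,\beta))=\nu$ for all $a\in\operatorname{supp}\alpha$, and $X_J$ is independent of $\alpha$. ∎
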